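# Quantum Agnostic Learning with Non-Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning with access to a unitary that prepares the data distribution, and to its inverse. For classes of VC dimension $v\ge4$, we show that the worst-case number of queries needed to reach excess risk $\epsilon$ is $\epsilon^{-2v/(v+2)}$, up to logarithmic factors. Every VC class therefore admits a polynomial improvement over the classical rate $\epsilon^{-2}$, but a quadratic improvement can fail already in dimension three. The main difficulty is that estimating the risks of all hypotheses is too expensive. We instead tilt a pool of quantum examples by clipped, non-isotropic Gaussian noise whose shape is random and matched to the multiscale geometry of the class. A quantum walk then moves this shape toward a good hypothesis. The lower bound applies to all learners, proper or not.

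## 1 Introduction

While quantum algorithms estimate a single expectation quadratically faster than sampling does, a learner must compare many expectations at once. Copies of a quantum example state do not help: agnostic learning still takes $\Theta(v/\epsilon^2)$ of them [AdW18]. Access to the unitary that prepares the state, together with its inverse, is more powerful. It gives a quadratic improvement in $1/\epsilon$ for every class in the realizable setting [SSG24], and without the inverse the advantage disappears [IYM26]. These results leave open the agnostic setting with inverse access. For fixed $v$, the basic bounds there are $\Omega(1/\epsilon)$ and $O(1/\epsilon^2)$.

We determine the exponent. Let $Q_v(\epsilon)$ be the worst-case query complexity over classes of VC dimension at most $v$.

**Theorem 1.** *Fix $v\ge4$. For all sufficiently small $\epsilon$,*
$$
c_v\,\frac{\epsilon^{-2v/(v+2)}}{\log^2(1/\epsilon)}\;\le\;Q_v(\epsilon)\;\le\;C_v\,\epsilon^{-2v/(v+2)}\log^{C}(1/\epsilon).
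$$
*Up to logarithmic factors, $Q_1(\epsilon)$ is $\epsilon^{-1}$, $Q_2(\epsilon)$ lies between $\epsilon^{-1}$ and $\epsilon^{-10/9}$, and $Q_3(\epsilon)$ lies between $\epsilon^{-6/5}$ and $\epsilon^{-11/9}$.*

We do not close the gaps in dimensions two and three. Our bounds count queries, and we make no claim about running time.

Our starting point is the design principle of Asi, Duchi, Fallah, Javidbakht and Talwar [ADFJT21] for private optimization. When coordinates have very different second moments, they shape Gaussian noise to those moments, so that one Mahalanobis norm controls its cost, and clip what exceeds the resulting budget. Our coordinates are differences between nearby hypotheses, whose second moments decay across scales. Two additions turn the principle into a learning algorithm. The noise ellipsoid is random and held in superposition. The noise is also complex, which makes the overlap between the states of two inputs holomorphic, up to terms that are cheap to query.

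### 1.1 Related Work

Cornelissen, Hamoudi and Jerbi [CHJ22] estimate a mean vector to $\ell_\infty$ error $\sqrt{\operatorname{tr}\Sigma}/n$ with $\tilde O(n)$ queries. Tang [Tan25] sharpens the logarithms, building on the scalar estimator of Kothari and O'Donnell [KO23]. The imaginary part of our noise plays the role of the random phases in these algorithms. Estimating all risks in this way gives only the exponent $2v/(v+1)$ in our framework (Section 3).

Paying once for a stored sample and then updating it cheaply is the idea of Ambainis's walk [Amb07]. Our flow argument is in the spirit of Belovs's learning graphs and electric networks [Bel12, Bel13] and of nested walks [JKM13]. We organize the hypotheses using the low-crossing matchings of Chazelle and Welzl [CW89]. The lower bound combines Zhandry's compressed oracle [Zha19], in its form for product distributions [HM23], with a hybrid argument [BBBV97] truncated by likelihood ratios.

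## 2 Preliminaries and notation

Let $\mathcal H$ be a class of $\{\pm1\}$-valued functions on a finite set $\mathcal X$, and let $P$ be a distribution on $\mathcal Z=\mathcal X\times\{\pm1\}$.

**Definition 1.** A *query* is a possibly controlled use of $U$ or $U^{-1}$, where $U|0\rangle=p=\sum_z\sqrt{P(z)}|z\rangle$. An *$\epsilon$-learner* outputs, for every such $P$ and $U$ and with probability at least $2/3$, a classifier $\hat h$ with
$$P(\hat h(x)\ne y)\le\min_{h\in\mathcal H}P(h(x)\ne y)+\epsilon .$$

Our upper bound allows $p$ to be any complex unit vector, with $P(z)=|p(z)|^2$, so it also covers oracles with a garbage register. We use infinite-dimensional work registers for convenience. The oracles form a compact set, so these registers can be truncated with arbitrarily small error.

We recall three quantum tools.

**Fact 1.**

- (a) [BHMT02] If $|f|\le s$, then $O((s/\eta)\log(1/\delta))$ queries estimate $Pf$ within $\eta$, with probability $1-\delta$.
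- (b) [GSLW19, fixed-point amplification] If $\Lambda:\mathcal Z\to[s/2,3s/2]$, then $O(\log(1/\eta))$ queries prepare $\sqrt\Lambda\,p/\|\sqrt\Lambda\,p\|$ within $\eta$ in norm.
- (c) [LMRSS11, effective spectral gap] Let $\Pi,\Pi'$ be projections and suppose $\Pi y=0$. The component of $\Pi'y$ on which $(2\Pi'-I)(2\Pi-I)$ has phase at most $\vartheta$ in absolute value has norm at most $\vartheta\|y\|/2$.

We also need three properties of VC classes.

**Fact 2.** Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$.

- (a) [Hau95] Under any probability measure, a subset of $\mathcal G$ that is $r$-separated in $L_1$ has at most $(C/r)^v$ elements.
- (b) [Ass83] For any $g_1,\dots,g_m\in\mathcal G$, the vector $(g_1(z),\dots,g_m(z))$ takes at most $(m+1)^{2^{v+1}}$ values.
- (c) [BBL05] Let $P_n$ be the empirical measure of $n$ samples and $\delta_n=Cv\log(n)/n$. With probability $0.95$, all sets $A=\{g>g'\}$ with $g,g'\in\mathcal G$ satisfy $|P(A)-P_n(A)|\le\sqrt{P_n(A)\delta_n}+\delta_n$.

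**Notation.** We write $Pf=\sum_zP(z)f(z)$, and $Q$ for the distribution of a second unit vector $q$. Inner products are antilinear in the first argument, and $\mathrm i^2=-1$. We set $\hat p=(|\bot\rangle+p)/\sqrt2$, where $\bot$ is an extra symbol. The constants $c,C$ are universal, while $c_v,C_v$ depend only on $v$.

## 3 Testing with non-isotropic noise

In this section we test whether some function in a structured family has a large mean. Consider a forest with levels $0,\dots,J$, where $J\ge2$. It has $2^J$ leaves, all at level $J$, and every other node has one or two children. Each node $e$ carries a function $f_e:\mathcal Z\to[-1,1]$. For a leaf $\ell$, let $f^\ell$ be the sum of the $f_e$ along the path from its root to $\ell$.

**Assumption 1.** For some known $B\ge J$ and $v\ge 1$:

- (a) $\sum_{e\text{ at level }i}f_e(z)^2\le B\,2^{i(1-1/v)}$ for all $z$ and $i$;
- (b) the vector $(f_e(z))_e$ takes at most $2^B$ values;
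- (c) $Pf_e^2\le B\,2^{-i/v}$ for every node $e$ at level $i$.

Fix thresholds $\theta_\ell$ and a tolerance $\tau\le1$. Call $p$ *high* if it satisfies (c) and $Pf^\ell\ge\theta_\ell+\tau$ for some leaf. Call it *low* if $Pf^\ell\le\theta_\ell-\tau$ for every leaf.

### 3.1 The noise

Set
$$
\alpha=\max\Big\{\frac{v-2}{4},\ \frac{(v-1)^2}{6v-4}\Big\},\qquad \kappa=2^{2\alpha J/v}.
$$
For $v\ge4$ the first term is the larger. Let $i_0$ be the largest $i\le J$ with $2^{i(1-1/v)}\le\kappa$. Put $k_i=2^i$ for $i\le i_0$. For $i>i_0$, let $k_i$ be
$$2^{i_0}\min\{2^{(i-i_0)/v},\kappa\}$$
rounded down to a power of two. Then $k_i/k_{i-1}\in\{1,2\}$, and we call $i$ a *selection level* when this ratio is $1$.

Each node whose children lie at a selection level draws an independent *switch* $t_e$. The switch is uniform on $\{\pm1\}$ with probability $1-1/J$, and uniform on $[-1,1]$ otherwise. The first child receives the *gate* $\max(t_e,0)$, and the second child, if there is one, receives $\max(-t_e,0)$. All other nodes have gate $1$. The noise scale $\sigma_e$ is $\beta$ times the product of the gates from the root to $e$, inclusive. We use the parameters
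$$
\beta=\frac{C_0J}{\tau},\qquad H=(J+1)B\kappa,\qquad s=C_1\beta\sqrt H\,(B+\log\beta),\qquad T=C_2\beta\sqrt{J^3B\kappa},
$$
for sufficiently large constants $C_0,C_1,C_2$.

Let the $\zeta_e$ be independent standard complex Gaussians, so that $\mathbb E|\zeta_e|^2=1$, and let $u_e=\sigma_e\zeta_e$. Define
$$
Y_u=\sum_eu_ef_e,\qquad \Lambda_u=s+\operatorname{clip}_{[-s/2,s/2]}(2\operatorname{Re}Y_u),
$$
and the unit vector
$$
\phi_p(u)=\exp\Big(-\mathrm i\,P\operatorname{Im}Y_u-\tfrac12P\Lambda_u\Big)\bigoplus_{N\ge0}\frac{(\sqrt{\Lambda_u}\,p)^{\otimes N}}{\sqrt{N!}} .
$$
This is a Poisson number of examples, tilted by the noise. Finally, let $\Psi_p$ be the function $(t,\zeta)\mapsto\phi_p(u)$, viewed as a unit vector in the $L_2$ space of the law of $(t,\zeta)$.

### 3.2 The test and its cost

Two lemmas describe this state. We defer their proofs to Appendix A.

**Lemma 1.** *The state $\Psi_p$ can be prepared within $1/100$ in norm using $O(s\log s)$ queries.*

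**Lemma 2.** *There are vectors $w_p,a_p$ for each high $p$, and $b_q$ for each low $q$, such that*
$$
\langle\Psi_p,\Psi_q\rangle=\langle w_p,\hat q\otimes\Psi_q\rangle+\langle a_p,b_q\rangle .
$$
*Moreover, $(\langle\hat p|\otimes I)w_p=0$, $\|w_p\|\le T$, and $\|a_p\|,\|b_q\|\le1/100$.*

---

**Algorithm 1: Threshold test with non-isotropic noise**

1. Prepare $x_p=(\hat p\otimes\Psi_p)\oplus0$, where the second summand is the space containing the $a_p$ and $b_q$.
2. Let $\Pi$ project onto the closed span of $\{(\hat q\otimes\Psi_q)\oplus b_q: q\text{ low}\}$, and let $\Pi_p=(|\hat p\rangle\langle\hat p|\otimes I)\oplus I$.
3. Run phase estimation on $(2\Pi_p-I)(2\Pi-I)$, separating phase $0$ from phases larger in absolute value than $\vartheta=1/(100(T+3))$, with error probability $1/100$.
4. **Return** "low" if the outcome is $0$, and "high" otherwise.

---

**Theorem 2.** *Under Assumption 1(a) and (b), Algorithm 1 distinguishes high from low inputs with probability at least $2/3$. It uses $\operatorname{poly}(B,\log(1/\tau))\cdot2^{\alpha J/v}/\tau$ queries.*

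*Proof.* The projection $\Pi$ does not depend on the input, and the reflection $2\Pi_p-I$ takes two queries. The total cost is therefore $O(s\log s+T)$.

If $p$ is low, then $x_p$ is within $1/100$ of $(\hat p\otimes\Psi_p)\oplus b_p$, which both reflections fix.

Suppose $p$ is high. The vector $d=(p-|\bot\rangle)/\sqrt2$ is orthogonal to $\hat p$ and satisfies $\langle\hat p,\hat q\rangle=1+\langle d,\hat q\rangle$. By Lemma 2,
$$y=(\hat p\otimes\Psi_p-d\otimes\Psi_p-w_p)\oplus(-a_p)$$
satisfies $\Pi y=0$. Also $\|y\|\le T+3$ and $\|\Pi_py-x_p\|\le1/100$. By Fact 1(c), the component of $x_p$ with phase at most $\vartheta$ has norm at most $1/50$. The preparation and estimation errors leave success probability above $2/3$ in both cases. ∎

To see where the rate comes from, ignore logarithms. The expected squared Mahalanobis norm $\sum_e\sigma_e^2f_e(z)^2$ is about $\tau^{-2}\max_ik_i2^{-i/v}$, and its square root is the cost of preparation. Moving the noise to a given leaf costs about $\tau^{-1}(2^{J(1-1/v)}/k_J)^{1/2}$.

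Isotropic noise corresponds to $k_i=2^i$. It costs $2^{J(1-1/v)/2}/\tau$, which leads to the exponent $2v/(v+1)$. The choice $k_i\approx\min\{2^i,\kappa2^{i/v}\}$ instead gives every fine scale the same share of the budget and balances the two costs. The additional cap $k_i\le2^{i_0}\kappa$ prevents a single subtree from pushing the noise past the clipping level. This cap causes our loss for $v=2,3$.

## 4 Learning with unknown moments

A learner is not given a forest satisfying Assumption 1, but it can build one from classical samples. Let $\mathcal G$ consist of the accuracy functions $g_h(x,y)=\mathbf 1\{h(x)=y\}$ for $h\in\mathcal H$. This class has VC dimension at most $v$. We prove the next lemma in Appendix B.

**Lemma 3.** *Suppose the event of Fact 2(c) holds with $\delta_n\le2^{-J/v}$. From $P_n$ and any list $(g_\ell)$ of $2^J$ members of $\mathcal G$, one can construct a forest with $f^\ell=g_\ell$ that satisfies Assumption 1 with $B=C_vJ^2$.*

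---

**Algorithm 2: Agnostic learner**

1. Set $r=\epsilon^{1/(1+\alpha)}$. Measure $n=C_v\,r\epsilon^{-2}\log(1/\epsilon)$ examples.
2. Choose a maximal $r$-separated subset of $\mathcal G$ in $L_1(P_n)$. Pad it with repetitions to a list $(g_\ell)$ of length $2^J$, where $2^J\asymp_v r^{-v}$.
3. Let $\hat g_\ell$ maximize $P_ng$ over the $g\in\mathcal G$ within distance $r$ of $g_\ell$, and set $o_\ell=P_n(\hat g_\ell-g_\ell)$.
4. Build the forest of Lemma 3. Use Algorithm 1 to find a leaf maximizing $S(\ell)=Pg_\ell+o_\ell$ within $\epsilon/2$.
5. **Return** a hypothesis whose accuracy function is $\hat g_\ell$.

---

**Theorem 3.** *Algorithm 2 is a proper $\epsilon$-learner using $C_v\,\epsilon^{-(1+2\alpha)/(1+\alpha)}\log^C(1/\epsilon)$ queries.*

*Proof.* Fact 2(a) justifies the length of the list. Our choice of $n$ gives $\delta_n\le c_v\epsilon^2/r$, with $c_v$ as small as we wish. Since $r\ge\epsilon$, Lemma 3 applies on the event of Fact 2(c). On that event, every $g$ within distance $r$ of $g_\ell$ satisfies $|(P-P_n)(g-g_\ell)|\le\epsilon/4$. Hence
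$$\max_\ell S(\ell)\ge\max_{g\in\mathcal G}Pg-\epsilon/4,\qquad P\hat g_\ell\ge S(\ell)-\epsilon/4 ,$$
and the output has excess risk at most $\epsilon$.

It remains to implement step 4. Given a set $A$ of leaves and a number $\theta$, take $\theta_\ell=\theta-o_\ell$ on $A$ and $\theta_\ell=3$ elsewhere. Algorithm 1 then separates $\max_AS\ge\theta+\tau$ from $\max_AS\le\theta-\tau$. Binary search over $\theta$ estimates $\max_AS$ within $2\tau$. Halving $A$ for $J$ rounds, and keeping the half with the larger estimate, loses at most $4J\tau$. We take $\tau=\epsilon/(8J)$ and use majority votes to make the total failure probability at most $0.05$.

Up to logarithms the cost is $r\epsilon^{-2}+r^{-\alpha}\epsilon^{-1}$, and both terms equal $\epsilon^{-(1+2\alpha)/(1+\alpha)}$. ∎

For $v=1,2,3$ we have $\alpha=0,\frac18,\frac27$, giving the exponents $1,\frac{10}9,\frac{11}9$. For $v\ge4$ the exponent is $2v/(v+2)$. This proves the upper bounds in Theorem 1.

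## 5 Lower bounds for quantum agnostic learning

The bound $\Omega(1/\epsilon)$ holds for every $v\ge1$. Take a single point whose label is $+1$ with probability $\frac12\pm2\epsilon$. The two oracles can be chosen $O(\epsilon)$ apart in operator norm, and a learner must distinguish them. For $v\ge3$ we hide a hyperplane in label noise.

### 5.1 Lower bounds for a planted hyperplane

Let $\mathbb F$ be a field with $m\ge4$ elements, and set $M=m^v$ and $r=1/m$. Let $S_1,\dots,S_M\subset\mathbb F^v$ be the graphs of the affine functions $\mathbb F^{v-1}\to\mathbb F$.

This family has VC dimension at most $v$. Indeed, a shattered set lies on one graph, and for each of its points another graph contains all the others but not that one. The vectors $(x_1,\dots,x_{v-1},1)$ of its points are therefore linearly independent.

Let $P_0$ be uniform on $\mathbb F^v\times\{\pm1\}$, and for a bias $b>0$ define
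$$
\varphi_j(x,y)=y\,(\mathbf 1_{S_j}(x)-r),\qquad P_j=(1+b\varphi_j)P_0 .
$$

**Proposition 1.** *Let $v\ge2$, $L=2\log M$, $b\le1/L$ and $\gamma=b\sqrt r$. Consider a quantum algorithm that queries a table of i.i.d. entries, of any length. Suppose it accepts with probability at most $0.01$ under $P_0$, and at least $0.6$ under every $P_j$. Then its number of queries is at least*
$$
c\min\Big\{\frac1{L^2\gamma^2},\ \frac{M^{1/4}}{\gamma\sqrt L}\Big\}.
$$

We defer the proof to Appendix C.

### 5.2 Lower bounds for learning

**Theorem 4.** *For $v\ge3$ and all sufficiently small $\epsilon$, we have $Q_v(\epsilon)\ge c_v\,\epsilon^{-2v/(v+2)}/\log^2(1/\epsilon)$.*

*Proof.* Take $m\asymp\epsilon^{-4/(v+2)}$ to be a power of two, and set $b=8\epsilon m$. Then $b\le1/L$ for small $\epsilon$, and
$$\gamma^{-2}\asymp_v M^{1/4}/\gamma\asymp_v\epsilon^{-2v/(v+2)} .$$

Use the domain $[N]\times\mathbb F^v$ and the hypotheses $h_j(\omega,x)=2\cdot\mathbf 1_{S_j}(x)-1$. A table $(x_\omega,y_\omega)_{\omega\le N}$ defines the uniform distribution on the examples $((\omega,x_\omega),y_\omega)$. One table query implements its preparation unitary or the inverse.

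Run a learner that makes $n$ queries, where we may assume $n\le Cv/\epsilon^2$. Estimate the risk of its output within $\epsilon$, with probability $0.999$, using $O(1/\epsilon)$ further queries. Accept if the estimate is at most $\frac12-3\epsilon$. We take $N$ sufficiently large.

Under $P_j$, the risk of $h_j$ on the table converges to $\frac12-br(1-r)\le\frac12-6\epsilon$. We therefore accept with probability at least $0.6$.

Under $P_0$, fix the points $x_\omega$. The probability $\pi_h(y)$ that the learner outputs $h$ is a polynomial of degree at most $2n$ in the uniform labels. Hypercontractivity gives $\|\pi_h\|_2\le e^{2n}\|\pi_h\|_1$ [OD14, Theorem 9.22]. For a fixed $h$, the risk differs from $\frac12$ by at most $N^{-1/2}$ in $L_2$. Applying Cauchy–Schwarz and summing over $h$ yields
$$\mathbb E\,\big|\operatorname{risk}(\hat h)-\tfrac12\big|\le e^{2n}N^{-1/2}.$$
We therefore accept with probability at most $0.01$.

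Proposition 1 now bounds $n+O(1/\epsilon)$ from below. The second term is negligible because $2v/(v+2)>1$. ∎

# Appendix

## A Proofs of Section 3

### A.1 Intermediate results

The definition of $k_i$ gives
$$
k_i2^{-i/v}\le\kappa,\qquad k_J/k_{i_0}\le\kappa,\qquad k_{i'}2^{-i'/v}\le2k_i2^{-i/v}\quad(i'\ge i>i_0). \tag{1}
$$
If $i>i_0$, then $v\ge2$ and $k_i\ge\frac14\min\{\kappa2^{i/v},\kappa^{(2v-1)/(v-1)}\}$. The two terms in the definition of $\alpha$ then give
$$
2^{i(1-1/v)}/k_i\le4\kappa\qquad(i_0<i\le J). \tag{2}
$$

There are $\log_2(2^i/k_i)$ selection levels up to level $i$. For any setting of the switches, a node at level $i$ reaches at most $k_{i'}/k_i$ nodes at level $i'$ through nonzero gates.

**Lemma 4.** *Let $\mathcal B$ be the event that $|\operatorname{Re}Y_u(z)|$ or $|\operatorname{Im}Y_u(z)|$ exceeds $s/8$ for some $z$. For any constant $C$, a sufficiently large $C_1$ ensures $\Pr(\mathcal B)\le(2^B\beta)^{-C}$.*

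*Proof.* Fix $z$ and let $V=\beta^{-2}\sum_e\sigma_e^2f_e(z)^2$. A gate at a selection level has second moment at most $1/2$, so $\mathbb E\sigma_e^2\le\beta^2k_i/2^i$ at level $i$. Assumption 1(a) and (1) give $\mathbb EV\le H$.

The levels up to $i_0$ contribute a constant to $V$, which is at most $H$. The rest is a sum of independent terms, one for each node at level $i_0$. Each term is at most $Jk_J/k_{i_0}\le H$. Hence $\mathbb E\exp(V/H)\le\exp(e-1)<6$, and $\Pr(V>xH)\le6e^{-x}$.

Given the switches, $\operatorname{Re}Y_u(z)$ and $\operatorname{Im}Y_u(z)$ are centered Gaussians of variance $\beta^2V/2$. Each therefore exceeds $x\beta\sqrt H$ in absolute value with probability at most $8e^{-x}$. Take $x=C_1(B+\log\beta)/8$ and apply a union bound using Assumption 1(b). ∎

### A.2 Proof of Lemma 1

Prepare the register $(t,\zeta)$, which takes no queries. All subsequent operations are controlled on it. Let $\eta$ be a small constant.

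Estimate the mean of $\operatorname{Im}Y_u$, clipped to $[-s,s]$, within $\eta$ and with failure probability $\eta^2$. Do this coherently, apply the phase given by the estimate, and undo the estimation. By Fact 1(a) this takes $O(s)$ queries. Outside $\mathcal B$ it implements $\exp(-\mathrm iP\operatorname{Im}Y_u)$ with error $O(\eta)$.

In the same way, estimate $P\Lambda_u$ by some $y\in[s/2,3s/2]$, prepare $\sum_N(e^{-y}y^N/N!)^{1/2}|N\rangle$, and undo the estimation. The states for parameters $y$ and $y'$ are at distance at most $|\sqrt y-\sqrt{y'}|\le|y-y'|$, so the error is again $O(\eta)$.

Finally, for $N\le s/\eta^2$, prepare $N$ copies of $\sqrt{\Lambda_u}p/\|\sqrt{\Lambda_u}p\|$ by Fact 1(b), each with error $\eta^3/s$. Larger $N$ contribute norm $O(\eta)$ by Markov's inequality. This step takes $O(s\log s)$ queries, and the result is $\Psi_p$ up to error $O(\eta+\Pr(\mathcal B)^{1/2})$. ∎

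### A.3 Proof of Lemma 2

For a kernel $R(p,q)$ indexed by high $p$ and low $q$, let $\|R\|_{\rm fac}$ be the infimum of $\sup_p\|a_p\|\cdot\sup_q\|b_q\|$ over factorizations $R(p,q)=\langle a_p,b_q\rangle$. This norm is subadditive. It does not increase when rows are set to zero, or when $R$ is multiplied entrywise by inner products of vectors of norm at most one. It suffices to construct $w_p$ so that the remainder has norm less than $10^{-4}$.

**Step 1: the overlap.** Define
$$
\lambda_e=\langle p,f_eq\rangle-Pf_e,\qquad\lambda'_e=\langle p,f_eq\rangle-Qf_e,\qquad \mathcal K(u)=\langle\phi_p(u),\phi_q(u)\rangle .
$$
If $\|\operatorname{Re}Y_u\|_\infty\le s/4$, no clipping occurs, and summing the exponential series gives
$$
\mathcal K(u)=\exp\Big(s(\langle p,q\rangle-1)+\sum_e(\bar u_e\lambda_e+u_e\lambda'_e)\Big). \tag{3}
$$
The vector $d_e=\sqrt2\,(f_ep-(Pf_e)|\bot\rangle)$ depends only on $p$ and satisfies
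$$
\lambda_e=\langle d_e,\hat q\rangle,\qquad\langle d_e,\hat p\rangle=0,\qquad\|d_e\|^2\le4Pf_e^2. \tag{4}
$$
Thus terms containing $\lambda_e$ can be absorbed into $w_p$. We use rotation invariance to eliminate $\lambda_e'$.

Choose a smooth function $\chi(u)\in[0,1]$ of $\operatorname{Re}u$ that equals $1$ when $\|\operatorname{Re}Y_u\|_\infty\le s/8$, equals $0$ when $\|\operatorname{Re}Y_u\|_\infty\ge s/5$, and has partial derivatives bounded by $1$. Mollifying a piecewise linear cutoff gives such a function. Let $K=\mathbb E_\zeta[\chi\mathcal K]$, a function of $\sigma$, and write $\partial_e,\bar\partial_e$ for the Wirtinger derivatives in $u_e$.

The law of $\zeta_e$ is invariant under rotations, so
$$\mathbb E_\zeta[\zeta_e\partial_e(\chi\mathcal K)]=\mathbb E_\zeta[\bar\zeta_e\bar\partial_e(\chi\mathcal K)] .$$
The sum of the two sides is $\partial K/\partial\sigma_e$. By (3),
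$$
\frac{\partial K}{\partial\sigma_e}=2\,\mathbb E_\zeta\big[\bar\zeta_e(\lambda_e\chi+\bar\partial_e\chi)\mathcal K\big]. \tag{5}
$$

**Step 2: moving the noise to a good leaf.** For each high $p$, fix a leaf $\ell$ with $Pf^\ell\ge\theta_\ell+\tau$. Let $t_1,\dots,t_h$ be the switches along its path, governing the selection levels $i_1<\dots<i_h$. By symmetry, suppose the value $+1$ selects the path at each of them. Let $\mathbb E_j$ denote expectation conditional on $t_1=\dots=t_j=1$.

Write $F$ for the distribution function of a switch. For Lipschitz $g$,
$$\mathbb Eg(t_j)-g(1)=-\int_{-1}^1Fg' .$$
A switch has density $1/(2J)$ on $(-1,1)$. Therefore $\mathbb E_{j-1}K-\mathbb E_jK=-\mathbb E[\rho_j\,\partial K/\partial t_j]$, where
$$
\rho_j=\Big(\frac2{1-1/J}\Big)^{j-1}\mathbf 1\{t_1=\dots=t_{j-1}=1,\ |t_j|<1\}\cdot2JF(t_j).
$$
The $\rho_j$ have disjoint supports, and $\mathbb E\rho_j^2\le6J2^j=6J2^{i_j}/k_{i_j}$.

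Put $R_e=\sum_j\rho_j\,\partial\sigma_e/\partial t_j$. Summing over $j$ and using (4) and (5),
$$
\langle\Psi_p,\Psi_q\rangle=\langle w_p,\hat q\otimes\Psi_q\rangle+\mathbb E[\xi\mathcal K]+\mathbb E_hK, \tag{6}
$$
where, as functions of $(t,\zeta)$,
$$
w_p=-2\chi\sum_eR_e\zeta_e\,d_e\otimes\phi_p(u),\qquad\xi=1-\chi-2\sum_eR_e\bar\zeta_e\bar\partial_e\chi .
$$
Neither $w_p$ nor $\xi$ depends on $q$.

By (4), $(\langle\hat p|\otimes I)w_p=0$. Using $\chi\le1$ and the orthonormality of the $\zeta_e$, we also have $\|w_p\|^2\le16\,\mathbb E\sum_eR_e^2Pf_e^2$. For almost every $t$, the derivative $\partial\sigma_e/\partial t_j$ is at most $\beta$ in absolute value, and it is nonzero for at most $k_{i'}/k_{i_j}$ nodes at level $i'$. Assumption 1(c), (1) and (2) give
$$
\|w_p\|^2\le CJ\beta^2B\sum_j\frac{2^{i_j}}{k_{i_j}}\sum_{i'\ge i_j}\frac{k_{i'}}{k_{i_j}}2^{-i'/v}\le C'J^3B\beta^2\kappa\le T^2 .
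$$

**Step 3: the clipping error.** The function $\xi$ vanishes outside $\mathcal B$. The forest has at most $(J+1)2^J$ nodes, so $\|\xi\|_4\le\beta2^{O(J)}$. Lemma 4 and $B\ge J$ give
$$\|\xi\|_2\le\|\xi\|_4\Pr(\mathcal B)^{1/4}\le10^{-5}.$$
Since $\mathbb E[\xi\mathcal K]=\langle\bar\xi\Psi_p,\Psi_q\rangle$, this term has factorization norm at most $10^{-5}$.

**Step 4: the endpoint.** Consider the rows $p$ assigned to one leaf $\ell$. Under $\mathbb E_h$, all $J+1$ nodes on its path have $\sigma_e=\beta$. The variables $\operatorname{Im}\zeta$ enter $\phi_p$ only through the phase, and they do not enter $\chi$. Integrating out their component along the indicator vector of the path gives
$$
\mathbb E_hK=e^{-(X_p-X_q)^2}\langle A_p,A_q\rangle,\qquad X_p=\frac{\beta\,(Pf^\ell-\theta_\ell)}{2\sqrt{J+1}},
$$
for vectors $A_p,A_q$ of norm at most one.

With $X_*=\beta\tau/(2\sqrt{J+1})$, we have $X_p\ge X_*$ and $X_q\le-X_*$. The first factor is the inner product of the unit vectors $(4/\pi)^{1/4}e^{-2(x-X_p)^2}$ and $(4/\pi)^{1/4}e^{-2(x-X_q)^2}$ in $L_2(\mathbb R)$. Split this inner product at $x=0$. On each half-line, one of the two vectors has norm at most $e^{-2X_*^2}$. These rows thus have factorization norm at most $2e^{-2X_*^2}$.

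Summing over the leaves,
$$
\|\mathbb E_hK\|_{\rm fac}\le2^{J+1}\exp\Big(-\frac{C_0^2J^2}{2(J+1)}\Big)\le10^{-5}.
$$
Together with (6) and Step 3, this proves the lemma. ∎

## B Proof of Lemma 3

We first recall the reweighting argument of [CW89]. Given $m\le2^J$ members of $\mathcal G$, identify the points $z$ on which they all take the same values, and give each resulting class weight $1$.

While $k\ge2$ functions remain, Fact 2(a) provides two that differ on at most a fraction $Ck^{-1/v}$ of the weight. Match them, remove them, and double the weight of the classes on which they differ. The total weight grows by a factor of at most $1+Ck^{-1/v}$. By Fact 2(b), the number of matched pairs that differ at any one $z$ is therefore at most
$$
2^{v+1}\log_2(m+1)+C\sum_{k\le m}k^{-1/v}\le C_vJm^{1-1/v}. \tag{7}
$$

We build the forest from the leaves upward, labeling each node by a member $g_e$ of $\mathcal G$. Suppose level $i$ has $m_i$ nodes, and match their labels as above. Averaging (7) over $P_n$ bounds the sum of the $L_1(P_n)$ distances within pairs. By Markov's inequality, all but $m_i/(2J)$ pairs have distance at most $2C_vJ^2m_i^{-1/v}$.

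Give each such short pair a common parent, labeled by either member. Give every other node its own parent with the same label. Then
$$m_i/2\le m_{i-1}\le\tfrac12(1+1/J)m_i+1,$$
so $2^i\le m_i\le3\cdot2^i+4$.

Set $f_e=g_e-g_{\operatorname{parent}(e)}$, and $f_e=g_e$ at the roots. The path sums telescope to $f^\ell=g_\ell$. Assumption 1(a) follows from (7) and the bound on $m_0$, and part (b) follows from Fact 2(b). Part (c) is immediate at the roots. At other nodes, Fact 2(c) gives
$$Pf_e^2\le2P_nf_e^2+C\delta_n\le C_vJ^22^{-i/v}.\qquad∎$$

## C Proof of Proposition 1

Two nonparallel graphs intersect in measure $r^2$, and distinct parallel graphs are disjoint. The Gram matrix of the $\varphi_j$ in $L_2(P_0)$ is therefore block diagonal, with blocks $rI-r^2\mathbf 1\mathbf 1^\top$. The same holds for the functions $\mathbf 1_{S_j}-r$. Since $\varphi_j^2=(1-2r)(\mathbf 1_{S_j}-r)+r(1-r)$, we obtain
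$$
\Big\|\sum_jc_j\varphi_j\Big\|_2\le\sqrt r\,\|c\|_2,\qquad\Big\|\sum_jc_j\varphi_j^2\Big\|_2\le\sqrt r\,\|c\|_2+r\|c\|_1. \tag{8}
$$
Throughout, $L_2$ norms of functions are taken under $P_0$.

### C.1 The compressed oracle

Purify a table with law $P$ by placing each cell in the state $|\sqrt P\rangle$. Add a symbol $\bot$ on which queries act trivially, and let $W_P$ be the reflection exchanging $|\bot\rangle$ and $|\sqrt P\rangle$. Conjugating every cell by $W_P$ leaves the acceptance probability unchanged. The table now starts in the all-$\bot$ state, and a query $O$ becomes $W_POW_P$, with $W_P$ acting on the addressed cell. An $n$-query algorithm thus contains $2n$ of these *$W$-steps*.

Call a basis state $D$ of the table a *database*. Write $P(D)$ for the product of the probabilities of its entries other than $\bot$. We divide amplitudes by $\sqrt{P(D)}$, so the norm becomes
$$\|\psi\|_P^2=\sum_DP(D)\|\psi(D)\|^2 .$$
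All steps other than the $W$-steps are then independent of $P$. They also commute with multiplication by any function of $D$.

A *fiber* fixes a basis state of the algorithm, including its address, and the contents $D'$ of all other cells. On a fiber, the state is a pair $(a,f)$, where $a$ is the value at $\bot$ and $f$ lists the values at ordinary entries. Its squared norm is $|a|^2+P|f|^2$, with weight $P(D')$, and
$$
W_P(a,f)=(a,f)-(a-Pf)\,(1,-1). \tag{9}
$$

Let $Z_j(D)=\log(P_j(D)/P_0(D))$ and $Z'_j=Z_j(D')$. An entry $z$ adds $\eta_j(z)=\log(1+b\varphi_j(z))$ to this sum, where
$$|\eta_j|\le2b|\varphi_j|\le2/L<1/2,\qquad|\eta_j-b\varphi_j|\le b^2\varphi_j^2 .$$
Let $\psi$ and $\psi_j$ be the states of the runs under $P_0$ and $P_j$.

### C.2 Few likelihood ratios become large

Define
$$
g(x)=\frac{e^{Lx}}{M+e^{Lx}},\qquad G(D)=\sum_jg(Z_j(D)),\qquad\Phi=\langle\psi,G\psi\rangle_{P_0}.
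$$
We have $0<g<1$, $|g'|\le Lg$ and $|g''|\le L^2g$, and $g(x)\ge\frac12$ for $x\ge\frac12$. Initially $\Phi\le1$, and only $W$-steps change $\Phi$.

On a fiber, put $g_j=g(Z'_j)$ and $G'=\sum_jg_j$. Then $G'\le e^2G(D)$ for every $D$ in the fiber. Let $\Delta(z)$ be the change in $G$ when the addressed cell changes from $\bot$ to $z$. Taylor's theorem gives
$$
\Big|\Delta-b\sum_jg'(Z'_j)\varphi_j\Big|\le CL^2b^2\sum_jg_j\varphi_j^2 .
$$
Using (8), $\sum_jg_j^2\le G'$ and $bL\le1$, we get $\|\Delta\|_2\le C(L\gamma\sqrt{G'}+L^2\gamma^2G')$.

The fiber's contribution to $\Phi$, before weighting, is $G'\|(a,f)\|^2+P_0(\Delta|f|^2)$. A $W$-step preserves the first term. By (9), it adds to $f$ a constant of modulus at most $\sqrt2\|(a,f)\|$, and so changes the second term by at most $5\|\Delta\|_2\|(a,f)\|^2$.

Summing over fibers and applying Jensen's inequality, each $W$-step increases $\Phi$ by at most $C(L\gamma\sqrt\Phi+L^2\gamma^2\Phi)$. If $nL^2\gamma^2$ is at most a small constant, the maximum $\Phi_*$ over the run therefore satisfies
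$$
\sqrt{\Phi_*}\le C(1+nL\gamma). \tag{10}
$$

### C.3 A truncated hybrid argument

Let $\chi(x)$ equal $1$ for $x\le1$, equal $0$ for $x\ge2$, and be linear in between. Put $\chi_j(D)=\chi(Z_j(D))$, and define the error
$$\mathrm{err}_j=\|\psi_j-\chi_j\psi\|_{P_j}.$$
It is initially zero and changes only at $W$-steps. Since $W_{P_j}$ is an isometry for $\|\cdot\|_{P_j}$, such a step increases it by at most $\|W_{P_j}\chi_j\psi-\chi_jW_{P_0}\psi\|_{P_j}$.

On a fiber, let $\chi'=\chi(Z'_j)$ and $\delta_j(z)=\chi(Z'_j+\eta_j(z))-\chi'$. The function $\delta_j$ vanishes unless $Z'_j\ge\frac12$, so $\|\delta_j\|_2^2\le C\gamma^2g_j$. By (9), the vector we need to bound equals
$$
\big(P_j(\delta_jf)+\chi'b\,P_0(\varphi_jf)\big)(1,-1)-(a-P_0f)\,(0,\delta_j).
$$
It vanishes if $Z'_j>3$. Otherwise $P_j(D')\le e^3P_0(D')$, and also $P_j\le2P_0$ on the addressed cell. Its contribution to the squared norm is therefore at most
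$$
CP_0(D')\big(\gamma^2g_j\|(a,f)\|^2+b^2|P_0(\varphi_jf)|^2\big).
$$

The first inequality in (8) gives $\sum_j|P_0(\varphi_jf)|^2\le r\|f\|_2^2$. Summing over $j$ and over fibers, the squared increments of one step total at most $C\gamma^2(1+\Phi_*)$. The triangle inequality over the $2n$ steps and (10) yield
$$
\Big(\frac1M\sum_j\mathrm{err}_j^2\Big)^{1/2}\le\frac{Cn\gamma(1+nL\gamma)}{\sqrt M}. \tag{11}
$$

Finally, let $\Pi_{\rm acc}$ be the accepting projection. On the support of $\chi_j$ we have $P_j(D)\le e^2P_0(D)$. Hence
$$
\sqrt{0.6}\le\|\Pi_{\rm acc}\psi_j\|_{P_j}\le e\,\|\Pi_{\rm acc}\psi\|_{P_0}+\mathrm{err}_j\le0.1e+\mathrm{err}_j,
$$
so $\mathrm{err}_j\ge\frac12$ for every $j$. This contradicts (11) when $n\le c\min\{(L\gamma)^{-2},\,M^{1/4}/(\gamma\sqrt L)\}$ for a sufficiently small constant $c$. ∎
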